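# QUICKEST SEARCH OVER CORRELATED SEQUENCES WITH MODEL UNCERTAINTY AND A HARD DEADLINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An unlimited ordered supply of data sequences is given. The normal sequences follow a known distribution. The abnormal ones share one unknown distribution, taken from an arbitrary class of distributions that are absolutely continuous with respect to the normal one. The states of the sequences form a known stationary Markov chain, with abnormal fraction $\epsilon\le 1/2$ and normal-to-abnormal transition probability $\epsilon_0\le 1/2$. This paper determines, up to universal constant factors, the shortest deadline by which one abnormal sequence can be identified with worst-case error probability $2^{-k}$, for every integer $k\ge3$. The answer is $k/\epsilon_0+\Gamma_k/\epsilon$, where $\Gamma_k$ is built from two sample sizes for testing a single sequence. One is the cost of *screening* the sequences individually, and the other is the cost of *pooling* their data. A search that never returns to a discarded sequence attains this order, and returning improves it by at most a constant factor. In high-dimensional examples, pooling changes the dependence on $k$ from linear to square-root over a range of $k$. This gain disappears when the abnormal sequences need not share a distribution.

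**Index Terms:** Quickest search, correlated sequences, model uncertainty, fixed budget, sample complexity.

## 1. INTRODUCTION

Many monitoring systems have access to far more data streams than they can examine, and must locate one that behaves abnormally. The form of the abnormality is rarely known exactly, and the answer is often due by a fixed time. The designer then needs to know how much time to allow, and how this time depends on the model uncertainty and on the coupling among the streams.

Quickest search descends from Wald's sequential test [2]. It was formalized in [3] for independent sequences with known distributions, a setting studied further in [4], [5] and [6]. In linear search, the sequences are visited in order and never revisited. Linear search over Markov-dependent sequences is treated in [7]. Heydari, Tajer and Poor [1] added model uncertainty, letting the abnormal sequences share one of finitely many distributions. They found that, as the error probability $\mathsf{P_e}$ vanishes with everything else fixed, the optimal average delay is $|\log \mathsf{P_e}|/\mathrm{KL}(F_\theta\|F_0)$ to first order. Neither the dependency kernel nor the other candidate distributions appear in this expression, so it does not reveal what either of them costs.

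This paper determines both costs under a hard deadline, a constraint that [1] sets aside. The result is non-asymptotic, and the class $\Theta$ of candidates may be finite, parametric or nonparametric. Let $n_A(\alpha,\beta)$ be the number of samples needed to test the normal distribution against a class $A$ with false-alarm probability $\alpha$ and miss probability $\beta$. Under the assumptions listed in the abstract, the shortest deadline for worst-case error $2^{-k}$ is of order

$$
\frac{k}{\epsilon_0}+\frac1\epsilon\ \min_{\Theta=\Theta_1\sqcup\Theta_2}\Big\{k\,n_{\Theta_1}(\tfrac14,\tfrac14)+n_{\Theta_2}(\epsilon^k,2^{-k})\Big\}.
$$

The candidates in $\Theta_1$ are handled by applying a weak test to each sequence. Those in $\Theta_2$ are handled by combining evidence from about $k$ abnormal sequences. The stringent level $\epsilon^k$ pays for not knowing which sequences these are. The main contribution is the converse: every successful adaptive strategy, even one that can revisit sequences, yields such a partition and two such tests.

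Other studies of search with unknown distributions use different criteria or models. Adaptation to unknown coin biases and prevalence is studied in [8], with a random stopping time. Composite hypotheses over finitely many streams are studied in [9] and [10], in the limit of vanishing error. Fixed budgets are considered for infinite-armed bandits in [11], [12] and [13]. There, arms are ranked by a scalar mean and the inferior arms need not share a known distribution, so those results and ours do not imply each other. In high-dimensional active clustering, [14] finds a member of a small cluster by screening arms one at a time, at a cost proportional to $\sqrt d$ per arm in dimension $d$. In our model, pooling can go below this cost. To our knowledge, the optimal deadline has not previously been characterized for general classes, even for independent sequences.

Some ingredients have earlier sources. Rising rejection thresholds appear in [11] and [13], and mixture likelihood ratios are classical [15]. The converse hides planted samples by rejection sampling, in the spirit of [16] and of the planting proof of the spread lemma [17].

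## 2. PROBLEM FORMULATION

### 2.1. Data Model

The sequences $\mathcal X^1,\mathcal X^2,\dots$ take values in a standard Borel space and have hidden labels $\mathsf T_i\in\{0,1\}$. Given the labels, all observations are independent. Those of $\mathcal X^i$ have distribution $F_0$ if $\mathsf T_i=0$ (normal) and $F_\theta$ if $\mathsf T_i=1$ (abnormal).

The distribution $F_0$ and the nonempty class $\{F_\theta:\theta\in\Theta\}$ are known, and $F_\theta\ll F_0$. The parameter $\theta$ is unknown and common to all abnormal sequences. For a string $w$ of observations, $L_\theta(w)$ denotes its likelihood ratio under $F_\theta$ against $F_0$.

The labels form a stationary Markov chain with known kernel

$$
\Pr(\mathsf T_{i+1}=1\mid \mathsf T_i=j)=\epsilon_j,\qquad j\in\{0,1\}.
$$

Its correlation is $\rho\triangleq\epsilon_1-\epsilon_0$ and its prevalence is $\epsilon\triangleq\Pr(\mathsf T_i=1)=\epsilon_0/(1-\rho)$. Throughout, we assume

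$$
0<\epsilon_0\le\tfrac12,\qquad \epsilon\le\tfrac12. \tag{1}
$$

Both signs of $\rho$ are allowed. Note that $\rho\ge-\frac12$ and $\epsilon_0\le\frac32\epsilon$.

### 2.2. Sampling Model

A strategy with deadline $\tau\ge1$ takes one observation from a sequence $s_t$ at each time $t\le\tau$, and then declares one sequence abnormal. Its choices may be adaptive and randomized. We consider three types of access.

- **Linear:** $s_1=1$, $s_{t+1}\in\{s_t,s_t+1\}$, and $s_\tau$ is declared. This is the sampling model of [1].
- **With recall:** new sequences are opened in order, and any opened sequence may be sampled or declared.
- **Free:** any sequence may be sampled or declared.

### 2.3. Problem Formulation

For an integer $k\ge3$, let $\tau_{\rm lin}(k)\ge\tau_{\rm rec}(k)\ge\tau_{\rm free}(k)$ be the smallest deadlines for which a strategy of the given type declares a normal sequence with probability at most $2^{-k}$ under every $\theta\in\Theta$.

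For $A\subseteq\Theta$, let $n_A(\alpha,\beta)$ be the smallest $n$ for which a randomized test on $n$ i.i.d. observations rejects with probability at most $\alpha$ under $F_0$, and with probability at least $1-\beta$ under every $F_\theta$ with $\theta\in A$. Set $n_\emptyset=0$, and define

$$
\Gamma_k\triangleq\min_{\Theta=\Theta_1\sqcup\Theta_2}\Big\{k\,n_{\Theta_1}(\tfrac14,\tfrac14)+n_{\Theta_2}(\epsilon^k,2^{-k})\Big\}. \tag{2}
$$

All of these quantities may be infinite. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. Logarithms are natural, and priors on $\Theta$ are finitely supported.

## 3. QUICKEST SEARCH ALGORITHM

We first record three standard facts.

**Lemma 1.**

(a) *For $x\le\frac12$ and integers $J\ge k\ge3$, we have $n_A(x^J,2^{-J})\le 7(J/k)\,n_A(x^k,2^{-k})$.*

(b) *Suppose that a test on $n$ observations rejects with probability at most $a$ under $F_0$ and at least $a+\eta$ throughout $A$. Then $n_A(\alpha,\alpha)\le\lceil2\eta^{-2}\log(1/\alpha)\rceil n$.*

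(c) *The minimax theorem holds, with the optimum attained, for tests of a given sample size (with or without a level constraint) and for linear strategies with a given deadline. In particular, an error bound that can be met on average under each prior can be met under all $\theta$ simultaneously.*

*Proof.* For (a), take the majority of $2j-1$ independent tests, where $j=\lceil3J/k\rceil$. An error probability $\alpha$ becomes at most $(4\alpha)^j$, and $4x^k\le x^{k/3}$. Part (b) is Hoeffding's inequality.

For (c), describe a linear strategy by the probabilities of its first $t$ switching decisions given its first $t$ observations, for $t<\tau$. These are finitely many $[0,1]$-valued functions subject to linear consistency constraints. Like the tests, they form a convex, weak*-compact subset of an $L^\infty$ space. Since $F_\theta\ll F_0$, each error probability is affine and weak*-continuous. The minimax theorem for a compact convex set [18] therefore applies. ∎

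The following theorem is the main result.

**Theorem 1.** *In the model of Section 2, for every class $\Theta$, every kernel satisfying (1), and every integer $k\ge3$,*

$$
\tau_{\rm lin}(k)\ \asymp\ \tau_{\rm rec}(k)\ \asymp\ \frac{k}{\epsilon_0}+\frac{\Gamma_k}{\epsilon},
\qquad
\tau_{\rm free}(k)\ \asymp\ \frac{k+\Gamma_k}{\epsilon}. \tag{3}
$$

At a given prevalence, correlation and model uncertainty therefore contribute separate terms. Correlation enters only through the time $k/\epsilon_0$ needed to cross long runs of normal sequences. This section proves the upper bounds, and Section 4 proves the lower bounds.

### 3.1. Switching Rule

Assume $\Gamma_k<\infty$. Fix an optimal partition in (2) and a prior $\mu$ on $\Theta$, and set

$$
m\triangleq\max\Big\{1,\ n_{\Theta_1}(2^{-7},2^{-7}),\ \big\lceil196\,n_{\Theta_2}(\epsilon^k,2^{-k})/k\big\rceil\Big\},
\qquad g\triangleq2\Big\lceil\frac1{1-\rho}\Big\rceil .
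$$

Then $km\le C(k+\Gamma_k)$ by Lemma 1(b), and $g\le5\epsilon/\epsilon_0$.

The strategy *examines* sequences $1,1+g,1+2g,\dots$, reading them in blocks of $m$ observations. It passes each remaining sequence with one observation, which it ignores. Two statistics are maintained.

The *screening statistic* applies the test for $\Theta_1$, with both errors $2^{-7}$, to each block. A block scores $64$ if the test rejects and $\frac12$ otherwise. Let $v(w)$ be the product of the scores of the blocks in $w$. If $\Theta_1$ is empty, the test never rejects. For one block,

$$
\mathbb E_0[v]\le1,\qquad \mathbb E_\theta[1/v]\le\tfrac1{32}\quad\text{for }\theta\in\Theta_1. \tag{4}
$$

The *pooling statistic* for the $i$th examined sequence uses the data $w_1,\dots,w_{i-1}$ of the earlier ones:

$$
\ell_i(w)\triangleq\frac1{Z_{i-1}}\sum_\theta\mu_\theta L_\theta(w)\prod_{l<i}\big(1-\epsilon+\epsilon L_\theta(w_l)\big),
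\qquad
Z_i\triangleq\sum_\theta\mu_\theta\prod_{l\le i}\big(1-\epsilon+\epsilon L_\theta(w_l)\big).
$$

Thus $Z_i=\prod_{l\le i}(1-\epsilon+\epsilon\ell_l(w_l))$.

After reading $j\ge1$ blocks from the $i$th examined sequence, with data $w$, the strategy leaves that sequence if

$$
\ell_i(w)+v(w)\le2^{\,j+1}. \tag{5}
$$

Otherwise it reads another block. At the deadline it declares the current sequence.

### 3.2. Proof of the Upper Bounds

Draw $\theta\sim\mu$ and let the strategy run indefinitely. We may take the blocks of abnormal examined sequences, in the order they are read, from a tape $Y_1,Y_2,\dots$ of i.i.d. $F_\theta^m$ blocks. Put $N_0=\lceil9k/\epsilon\rceil\le10k/\epsilon$ and $\bar L_J=\sum_\theta\mu_\theta L_\theta(Y_1,\dots,Y_J)$. Each of the following four statements fails with probability at most $4^{-k}$.

*(i) At least $k$ of the first $N_0$ sequences scheduled for examination are abnormal.*

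Since $g$ is even and $\rho^g\le\frac12$, each is abnormal with probability at least $\epsilon/2$ given the labels of the earlier ones. Markov's inequality applied to $2^{-\text{count}}$ bounds the failure probability by $2^k(1-\epsilon/4)^{N_0}\le4^{-k}$.

*(ii) At most $5N_0$ blocks are read from the normal sequences among these $N_0$.*

Condition on $\theta$, the labels and the past. Along a normal sequence, $\ell_i$ and $v$ are nonnegative supermartingales starting at $1$. By (5), more than $j$ blocks are read with probability at most $2^{-j}$. The number $G$ of blocks read therefore satisfies $\mathbb E(3/2)^G\le3$. The failure probability is at most $3^{N_0}(2/3)^{5N_0}\le4^{-k}$.

*(iii) The product of $1-\epsilon+\epsilon\ell_i(w_i)$ over the discarded normal examined sequences never exceeds $4^k$.*

By optional stopping this product is a nonnegative supermartingale, so Ville's inequality applies.

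*(iv) For all $J\ge k$, we have $v(Y_1,\dots,Y_J)>4^J$ if $\theta\in\Theta_1$, and $\bar L_J>\epsilon^{-25J}$ if $\theta\in\Theta_2$.*

For fixed $J$, the first requirement fails with probability at most $8^{-J}$ by (4). By Lemma 1(a) and the choice of $m$, there is a test for $\Theta_2$ on $J$ blocks with errors $(\epsilon^{28J},2^{-28J})$. Splitting on its outcome gives

$$
\Pr(\theta\in\Theta_2,\ \bar L_J\le\epsilon^{-25J})\le2^{-28J}+\epsilon^{-25J}\epsilon^{28J}\le2\cdot8^{-J}.
$$

Finally, $\sum_{J\ge k}3\cdot8^{-J}\le4^{-k}$.

Assume that (i)–(iv) hold. We claim that the strategy never leaves the sequence from which it reads $Y_k$. Suppose it does, after reading $J\ge k$ tape blocks in total. At most $k$ abnormal sequences have then been examined, so by (i) at most $N_0$ sequences have been examined in all.

An abnormal sequence that was left after $j$ blocks had $\ell_i,v\le2^{j+1}\le4^j$. Hence $v(Y_1,\dots,Y_J)\le4^J$. With (iii), the current value of $Z$ satisfies

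$$
\epsilon^k(1-\epsilon)^{N_0}\,\bar L_J\le Z\le4^k4^J .
$$

The first inequality keeps only the term of $Z$ that corresponds to the true labels. Since $(1-\epsilon)^{N_0}\ge4^{-\epsilon N_0}\ge2^{-20k}$, we obtain $\bar L_J\le\epsilon^{-25J}$. This contradicts (iv), whichever part contains $\theta$.

By (i) and (ii), $Y_k$ has been read by time

$$
gN_0+m(5N_0+k)\le50k/\epsilon_0+60km/\epsilon\le C(k/\epsilon_0+\Gamma_k/\epsilon).
$$

At this deadline the average error is at most $4\cdot4^{-k}\le2^{-k}$. The deadline does not depend on $\mu$, so Lemma 1(c) gives the bound on $\tau_{\rm lin}$.

With free access, the unexamined sequences can be skipped at no cost. Applying Lemma 1(c) to linear strategies on the examined subsequence gives the bound on $\tau_{\rm free}$. ∎

## 4. CONVERSE

The converse has three steps. We remove the correlation, convert an adaptive strategy into a single distribution on blocks, and extract the two tests from that distribution.

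### 4.1. Reduction to Independent Labels

**Lemma 2.** *There is $q\le\min\{16/17,\,48\epsilon\}$ with the following property. A free strategy with deadline $\tau$ and worst-case error at most $2^{-k}$ yields a free strategy for independent Bernoulli$(q)$ labels with the same deadline and worst-case error at most $2^{1-k}$. Consequently,*

$$
k\le C\epsilon\tau. \tag{6}
$$

*Proof.* If $\rho\ge0$, take $q=\epsilon$. Cut the line between consecutive indices independently with probability $1-\rho$. Serve all sequences in one piece with fresh observations from a single independently labeled sequence. The simulated labels have exactly the required law.

If $\rho<0$, put $\omega=1/(32\epsilon_0)$ and $q=1/(1+\omega)$. The gap between consecutive abnormal indices has generating function

$$
G(z)=\frac{\epsilon_1z+|\rho|z^2}{1-(1-\epsilon_0)z}.
$$

Define

$$
H(z)\triangleq\frac{G(z)}{q+(1-q)G(z)}=\frac{(\epsilon_1z+|\rho|z^2)/q}{1-(1-\epsilon_0-\omega\epsilon_1)z+\omega|\rho|z^2}.
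$$

Here $1-\epsilon_0-\omega\epsilon_1\in[\frac{15}{32},1)$ and $0<\omega|\rho|\le\frac1{32}$. The denominator therefore factors as $(1-x_1z)(1-x_2z)$ with $x_1,x_2\in(0,1)$. Since $H(1)=1$, it follows that $H$ is a probability generating function.

Place the independently labeled sequences at the epochs of a renewal process with gap law $H$. Fill the other positions with simulated normal sequences. Because $G=qH/(1-(1-q)H)$, the resulting labels form the Markov chain started from $\mathsf T_0=1$. Its density with respect to the stationary chain is at most $\max\{\epsilon_1/\epsilon,\,1/(1-\epsilon)\}\le2$, so the error at most doubles.

Finally, a strategy touches at most $\tau+1$ independently labeled sequences. Hence $(1-q)^{\tau+1}\le2^{1-k}$, which gives (6). ∎

### 4.2. Reduction to a Distribution on Blocks

For a block length $m$, write $P=F_0^m$ and $P_\theta=F_\theta^m=L_\theta P$.

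**Lemma 3.** *Fix $\eta\in(0,\frac12)$, and let $k$ exceed a constant depending only on $\eta$. Suppose that a free strategy with deadline $\tau$ has worst-case error at most $2^{-k}$. Then there are integers $m,N,N'$ with*

$$
km\le C_\eta\,\epsilon\tau,\qquad k/N\le\min\{0.95,\,50\epsilon\},\qquad(1-\eta)N\le N'\le N,
$$

*and a law $\mathsf D$ of blocks $X=(X_1,\dots,X_{N'})$, such that*

$$
\mathrm{KL}(\mathsf D\|P^{N'})\le\eta^2N \tag{7}
$$

*and, for every $\theta$,*

$$
\mathbb E_{\mathsf D}\sum_{I\subseteq[N'],\,|I|=k}\ \prod_{i\in I}L_\theta(X_i)\le2^{1-k}\binom Nk. \tag{8}
$$

*Proof.* Use the strategy of Lemma 2. Choose $\zeta\in(0,1)$ with $\zeta\log(e/\zeta)\le\eta^2$, and set

$$
N=\lfloor k/q\rfloor,\quad u=\lfloor\zeta N\rfloor,\quad N'=N-u,\quad m=\lceil\tau/(u-1)\rceil .
$$

For large $k$, the stated bounds on these integers follow from (6) and the bounds on $q$.

Take $N$ data sources, of which a uniformly random $k$-subset $I$ is abnormal. Assign the sequences to sources independently. With probability $qN/k$ a sequence is assigned to a uniformly random source, and otherwise to an extra normal source. Sampling a sequence returns the next unread observation of its source. Given $I$, the labels are independent Bernoulli$(q)$, so the error is at most $2^{1-k}$.

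Let $W_a$ be the first block of source $a$. Consider a modified run in which all later observations of abnormal sources are replaced by fresh $F_0$ observations. Let $S\subseteq[N]$ consist of the sources that, in this run, supply more than $m$ observations or serve the declared sequence. Then $|S|\le u$, and we pad $S$ to size exactly $u$.

The set $S$ is a function of $W_1,\dots,W_N$ and of randomness independent of $(I,W)$. If $S\cap I=\emptyset$, the two runs coincide and the declaration is wrong. Writing $\mathbb E_0$ for expectation with $W\sim P^N$, we get

$$
\binom Nk^{-1}\mathbb E_0\sum_{I\subseteq S^c,\,|I|=k}\ \prod_{a\in I}L_\theta(W_a)\le2^{1-k}.
$$

Let $\mathsf D$ be the law of $(W_a)_{a\notin S}$, listed in order, when $W\sim P^N$. This proves (8). Summing over the possible values of $S$ gives $\mathsf D\le\binom Nu P^{N'}$, and $\binom Nu\le(e/\zeta)^{\zeta N}$ gives (7). ∎

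### 4.3. Extracting the Two Tests

Write $P\phi$ for the integral of a function $\phi$ under $P$. The next lemma does not use the product form of $P$ or $P_\theta$.

**Lemma 4.** *There are universal positive constants $\eta,c_0,C_0,k_0$ with the following property. Let $k\ge k_0$, $k/N\le0.95$ and $(1-\eta)N\le N'\le N$, and let $\mathsf D$ satisfy (7). Then there are a $[0,1]$-valued function $\bar\phi$ with $P\bar\phi\le\eta$ and an integer $n\le C_0k$ for which the following holds.*

*Let $\mu$ be any prior on laws $P_\theta=L_\theta P$ that satisfy (8) and $P_\theta\bar\phi\le2\eta$. Then some test on $n$ i.i.d. blocks has level at most $(k/N)^{c_0k}$ and $\mu$-average miss probability at most $2^{-c_0k}$.*

The idea is to plant $k$ abnormal blocks in a sample from $\mathsf D$. By (8), this is exponentially unlikely to succeed. If no good test existed, however, the planting could be done without changing the law of $X$, at a small cost in relative entropy. We show that it would then usually succeed.

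*Proof.* **Step 1: definitions.** Let $f_i(x)$ be the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ under $\mathsf D$, with respect to $P$. Conditional densities are set to $1$ where they are undefined. Put

$$
\phi_i=(1-f_i)_+,\qquad \Phi_X=\frac1{N'}\sum_{i=1}^{N'}\phi_i,\qquad \bar\phi=\mathbb E_{\mathsf D}\Phi_X .
$$

Thus $\Phi_X$ is a $[0,1]$-valued function of one block, determined by $X$. The number $P\phi_i$ is the total variation distance between $f_iP$ and $P$. The chain rule, Pinsker's inequality and Jensen's inequality give $P\bar\phi\le\sqrt{\eta^2N/(2N')}\le\eta$.

Set $\gamma=10^{-3}$, $\xi=\gamma/400$, and

$$
p=(1+3\gamma)\frac kN,\quad B=p^{-1/2},\quad \nu=\lceil\gamma k\rceil,\quad n_0=\lceil2k/\xi^2\rceil,\quad n=n_0+k+\nu .
$$

Then $p\le0.96$, $pN\le2k$ and $Np/(1-p)\le26k$. The constants $\eta\le\xi/4$ and $b\in(0,1]$ are chosen in Step 5. The constants $c,C$ in this proof do not depend on them.

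Draw $\theta\sim\mu$ and a tape $Y=(Y_1,\dots,Y_n)$ of i.i.d. $P_\theta$ blocks. Define

$$
\mathcal E=\Big\{\sum_{\theta'}\mu_{\theta'}\prod_{j=1}^nL_{\theta'}(Y_j)\le p^{-bk}\Big\}.
$$

The test that rejects outside $\mathcal E$ has level at most $p^{bk}\le(k/N)^{bk/2}$. It therefore suffices to prove $\Pr(\mathcal E)\le e^{-bk}$ and take $c_0=b/2$.

Suppose instead that $\Pr(\mathcal E)>e^{-bk}$. Let $R$ be the law of $(\theta,Y)$ given $\mathcal E$. Its $Y$-marginal has density at most $e^h$ with respect to $P^n$, where $h=bk\log(e/p)$. Let $r_j$ be the conditional density of $Y_j$ given $Y_1,\dots,Y_{j-1}$ under this marginal. By the chain rule,

$$
\mathbb E_R\sum_{j=1}^nP(r_j\log r_j-r_j+1)\le h. \tag{9}
$$

**Step 2: the planting experiment.** Call the first $n_0$ tape blocks the *probe*, and let $\hat P$ be their empirical measure. The remaining blocks are read in order. Generate $X_1,\dots,X_{N'}$ successively, using independent coins with heads probability $p$.

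Step $i$ is *active* if fewer than $k$ acceptances and fewer than $\nu$ vetoes have occurred before it. If it is active and coin $i$ shows heads, read the next tape block $Y_j$ and proceed as follows.

- If $r_j(Y_j)>B$, record a *veto of type 1*.
- Otherwise, with probability $\phi_i(Y_j)$, record a *veto of type 2*.
- If there is no veto, record an *acceptance* and set $X_i=Y_j$.

At every step without an acceptance, draw a *filler* $X_i\sim f_iP$.

Let $\mathbb P$ be the law of this experiment with the unconditioned tape. Let $V_1,V_2$ be the numbers of vetoes of each type.

**Step 3: three unlikely events.** Define

$$
\begin{aligned}
A_1&=\{\text{the $k$th acceptance occurs, at a step }t\ge(1-4\gamma)N\},\\
A_2&=\{P_\theta\Phi_X>\hat P\Phi_X+\xi\},\\
A_3&=\{V_2\ge\nu/2,\ P_\theta\Phi_X\le21\xi\}.
\end{aligned}
$$

We claim that, for large $k$,

$$
\mathbb P(A_l)\le e^{-\gamma k/4},\qquad l=1,2,3. \tag{10}
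$$

For $A_1$, condition on $\theta$. Given the past, an active step produces $X_i=x$ with sub-density at most

- $pL_\theta(x)f_i(x)$ through an acceptance;
- $pf_i(x)$ through a veto;
- $(1-p)f_i(x)$ through tails.

An inactive step has density $f_i(x)$. These bounds depend on the past only through $X_1,\dots,X_{i-1}$. Hence a given acceptance set $I$, with $|I|=k$ and $\max I=t$, occurs together with a given set of $j<\nu$ veto steps with probability at most

$$
p^k(1-p)^{t-k}\Big(\frac p{1-p}\Big)^{j}\ \mathbb E_{\mathsf D}\prod_{i\in I}L_\theta(X_i).
$$

The sum over veto sets contributes a factor of at most $\sum_{j\le\gamma k}(26k)^j/j!\le(26e/\gamma)^{\gamma k}$. For $t\ge(1-4\gamma)N$,

$$
\binom Nkp^k(1-p)^{t-k}\le(1-p)^{-4\gamma N}\le e^{104\gamma k}.
$$

Summing over $I$ and using (8) gives $\mathbb P(A_1)\le2^{1-k}(26e/\gamma)^{\gamma k}e^{104\gamma k}\le e^{-k/2}$.

For $A_2$, note that the probe influences $X$ only through the $k+\nu$ bits $\mathbb 1\{r_j(Y_j)>B\}$, $j>n_0$. If these bits are replaced by a fixed string, the resulting $X$ is independent of the probe given $\theta$. Hoeffding's inequality and a union bound over the strings give $\mathbb P(A_2)\le2^{k+\nu}e^{-2n_0\xi^2}\le e^{-2k}$.

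For $A_3$, given $\theta$ and the past, step $i$ is a type 2 veto with probability at most $pP_\theta\phi_i$. The exponential supermartingale therefore gives

$$
\mathbb E_{\mathbb P}\exp\big(V_2-(e-1)pN'P_\theta\Phi_X\big)\le1.
$$

Thus $\mathbb P(A_3)\le\exp(-\gamma k/2+42(e-1)\xi k)\le e^{-\gamma k/4}$. This proves (10).

**Step 4: hiding the planted blocks.** At an active step $i$, let $j(i)$ be the index of the next unread tape block, and define

$$
\tilde r_i=r_{j(i)}\mathbb 1\{r_{j(i)}\le B\},\qquad a_i=\tilde r_i\min\{1,1/f_i\},\qquad \bar a_i=P(a_if_i)\le1 .
$$

Let $\mathbb Q$ be the law of the experiment with two changes. First, $(\theta,Y)$ is drawn from $R$. Second, fillers at active steps are drawn from

$$
\frac{1-pa_i}{1-p\bar a_i}\,f_iP .
$$

This is a probability measure because $pa_i\le\sqrt p<1$.

Under $\mathbb Q$, condition on the probe and on everything read or generated before an active step $i$, but not on $\theta$. The next unread block has density $r_{j(i)}$, since no earlier operation used an unread block. Acceptance therefore contributes $pa_if_i$ to the density of $X_i$, and the filler contributes $(1-pa_i)f_i$. The total is $f_i$, as it also is at inactive steps. Hence

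$$
\text{under }\mathbb Q,\ X\text{ has law }\mathsf D\text{ and is independent of the probe.} \tag{11}
$$

We now bound $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Conditioning on $\mathcal E$ costs at most $bk$. A modified filler costs at most its chi-square divergence, which is at most $p^2(1-p)^{-2}P((a_i-1)^2f_i)$. Since $|a_i-1|\le B$ and $B\ge0.96^{-1/2}$,

$$
P\big((a_i-1)^2f_i\big)\le B\,P\big(|\tilde r_i-1|+(f_i-1)_+\big)\le CB\big(P|r_{j(i)}-1|+P\phi_i\big).
$$

An active step reads a block with conditional probability $p$, and no block is read twice. By (9), Pinsker's inequality and the Cauchy–Schwarz inequality,

$$
\mathbb E_{\mathbb Q}\sum_{i\text{ active}}p\,P|r_{j(i)}-1|\le\mathbb E_R\sum_{j>n_0}P|r_j-1|\le2\sqrt{kh}.
$$

By (11), $\mathbb E_{\mathbb Q}\sum_ip\,P\phi_i\le2k\eta$. Since $pB=\sqrt p$ and $ph\le bk$, we conclude that

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le bk+C\sqrt p\,(\sqrt{kh}+k\eta)\le C(\sqrt b+\eta)k. \tag{12}
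$$

**Step 5: the contradiction.** Every event $A$ satisfies $\mathbb Q(A)\log(1/\mathbb P(A))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Thus (10) and (12) give

$$
\mathbb Q(A_l)\le C(\sqrt b+\eta+1/k),\qquad l=1,2,3. \tag{13}
$$

For $r>B$ we have $r\log r-r+1\ge r(\log B-1+1/B)\ge c\,r\log(e/p)$. Hence (9) gives

$$
\mathbb E_{\mathbb Q}V_1\le\mathbb E_R\sum_jP(r_j\mathbb 1\{r_j>B\})\le Cbk,
\qquad\text{so}\qquad \mathbb Q(V_1\ge\nu/2)\le Cb. \tag{14}
$$

Choose $b$ and $\eta$ small, and then $k_0$ large, so that the probabilities in (13) and (14) are at most $0.1$.

Next we use the hypothesis $P_\theta\bar\phi\le2\eta$. By Hoeffding's inequality,

$$
R(\hat P\bar\phi>2\eta+\xi)\le e^{-4k}/\Pr(\mathcal E)\le e^{-3k}.
$$

By the independence in (11), for large $k$,

$$
\mathbb E_{\mathbb Q}\hat P\Phi_X=\mathbb E_R\hat P\bar\phi\le2\eta+\xi+e^{-3k}\le2\xi .
$$

Therefore $\mathbb Q(\hat P\Phi_X>20\xi)\le0.1$. Together with the bounds on $A_2$ and $A_3$, this gives $\mathbb Q(V_2\ge\nu/2)\le0.3$.

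Finally, the expected number of heads is at least $(1+2\gamma)k$ in total, and at most $(1-\gamma)k$ before step $(1-4\gamma)N$. For large $k$, Chebyshev's inequality shows that with probability at least $0.9$ there are at least $k+\nu$ heads in total and fewer than $k$ before that step.

If this happens and $V_1,V_2<\nu/2$, then $A_1$ occurs. Hence $\mathbb Q(A_1)\ge0.5$, which contradicts $\mathbb Q(A_1)\le0.1$. ∎

### 4.4. Proof of the Lower Bounds

Let a free strategy with deadline $\tau$ have worst-case error at most $2^{-k}$. We show that $\Gamma_k\le C\epsilon\tau$.

Suppose first that $k$ exceeds a sufficiently large universal constant. Apply Lemmas 3 and 4, and put

$$
\Theta_1=\{\theta:P_\theta\bar\phi>2\eta\},\qquad\Theta_2=\Theta\setminus\Theta_1 .
$$

Since $P\bar\phi\le\eta$, Lemma 1(b) gives $n_{\Theta_1}(\frac14,\frac14)\le Cm$.

For $\Theta_2$, note that $k/N\le\min\{0.95,50\epsilon\}\le\epsilon^c$. Lemmas 4 and 1(c) give a test on at most $C_0km$ observations with errors $(\epsilon^{k'},2^{-k'})$, where $k'=\lfloor c'k\rfloor\ge3$ for a universal $c'\le1$. By Lemma 1(a), $n_{\Theta_2}(\epsilon^k,2^{-k})\le Ckm$. Thus $\Gamma_k\le Ckm\le C\epsilon\tau$.

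For the remaining values of $k$, which are bounded, we build a test on $\lfloor8\epsilon\tau\rfloor$ observations. Simulate the labels and the normal sequences, and serve the abnormal sequences from the given observations. Reject if these run out or if the declared sequence has label $1$.

Under $F_\theta$ this test rejects with probability at least $\frac78$. Under $F_0$, with an unlimited supply of observations, the actions of the strategy are independent of the labels. The expected number of observations requested is then $\epsilon\tau$, so the test rejects with probability at most $\frac18+\epsilon\le\frac58$. Lemma 1(b) gives

$$
n_\Theta(\tfrac14,\tfrac14)\le C\epsilon\tau, \tag{15}
$$

and again $\Gamma_k\le C\epsilon\tau$. Together with (6), this proves the lower bound on $\tau_{\rm free}$.

A strategy with recall fails whenever the first $\tau$ labels are normal. This event has probability at least $\frac12 4^{-\epsilon_0\tau}$, so $\tau\ge(k-1)/(2\epsilon_0)$. Since $\tau_{\rm lin}\ge\tau_{\rm rec}\ge\tau_{\rm free}$, Theorem 1 follows. ∎

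## 5. THE VALUE OF POOLING

For symmetric classes, the partition in (2) can be taken to be trivial.

**Lemma 5.** *Suppose that a finite group of transformations of the sample space preserves $F_0$ and permutes the distributions $F_\theta$ transitively. Then*

$$
\Gamma_k\asymp\min\big\{k\,n_\Theta(\tfrac14,\tfrac14),\ n_\Theta(\epsilon^k,2^{-k})\big\}.
$$

*Proof.* Only the lower bound needs proof. One part of an optimal partition contains at least half of the distributions.

If this part is $\Theta_1$, amplify its test to errors $\frac18$ and apply it to a uniformly random transform of the data. The level is $\frac18$ and the power is at least $\frac7{16}$ on all of $\Theta$, so Lemma 1(b) applies.

If it is $\Theta_2$, amplify its test to errors $(\epsilon^{2k},2^{-2k})$. Run it on $2k$ independent random transforms of the same data, and reject if any run rejects. The level is at most $2k\epsilon^{2k}\le\epsilon^k$. The miss probability is at most $2\cdot2^{-2k}\le2^{-k}$ on all of $\Theta$. ∎

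**Corollary 1.** *Assume (1), let $k\ge3$ and $0<\Delta\le\frac12$, and put $\lambda=\log(1/\epsilon)$.*

(a) *Let $F_0=\mathcal N(0,I_d)$, with candidates $\mathcal N(\theta,I_d)$ for $\|\theta\|_2\ge\Delta$. Alternatively, let $F_0$ be uniform on an even number $d$ of letters, with all distributions at total variation distance at least $\Delta$ as candidates. In both cases,*

$$
\tau_{\rm lin}(k)\asymp\tau_{\rm rec}(k)\asymp\frac k{\epsilon_0}+\frac{\min\{k\sqrt d,\ \sqrt{dk\lambda}+k\lambda\}}{\epsilon\Delta^2}.
$$

(b) *Let $F_0=\mathcal N(0,I_M)$, with $M\ge2$ candidates that each shift a different coordinate by $\Delta$. Then*

$$
\tau_{\rm lin}(k)\asymp\tau_{\rm rec}(k)\asymp\frac k{\epsilon_0}+\frac{\log M+k\min\{\log M,\lambda\}}{\epsilon\Delta^2}.
$$

*Proof.* Let $\alpha\le\beta\le\frac14$ and $x=\log(1/\alpha)$. In (a), it is known that $n_\Theta(\alpha,\alpha)\le C(\sqrt{dx}+x)/\Delta^2$. This is the chi-square test in the Gaussian case [19] and the main theorem of [20] in the discrete case.

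For the lower bound, restrict the class, which cannot increase $\Gamma_k$. In the Gaussian case take $\theta\in\{\pm\Delta/\sqrt d\}^d$. In the discrete case give each pair of letters the masses $(1\pm2\Delta)/d$ in either order, as in [21]. Lemma 5 applies to both subclasses.

Let $\bar L$ be the likelihood ratio of the uniform mixture on $n$ observations. Its second moment under $F_0$ is at most $\cosh(n\Delta^2/d)^d$ and $\cosh(8n\Delta^2/d)^{d/2}$, respectively. By the Cauchy–Schwarz inequality, a test with errors $(\alpha,\beta)$ requires

$$
\frac9{16\alpha}\le\mathbb E_0\bar L^2\le\exp\big(16\min\{n^2\Delta^4/d,\ n\Delta^2\}\big).
$$

Hence $n\ge c(\sqrt{dx}+x)/\Delta^2$. Lemma 5 and Theorem 1 now give (a).

In (b), thresholding the largest coordinate sum gives $n_\Theta(\alpha,\beta)\le C\log(M/\alpha)/\Delta^2$. The bound $\mathbb E_0\bar L^2\le1+e^{n\Delta^2}/M$ gives the matching lower bound. Lemma 5 and Theorem 1 apply as before. ∎

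In (a), for $\lambda\le k\le d/\lambda$, the second term is of order $\sqrt{dk\lambda}/(\epsilon\Delta^2)$. Rule (5) then spends on average $O(\sqrt{d\lambda/k}/\Delta^2)$ observations on a normal sequence. For $k\gg\lambda$, this is far below the order $\sqrt d/\Delta^2$ needed to test that sequence on its own. In (b), the cost of each additional bit of confidence stops growing with $M$, up to constants, once $M$ exceeds $1/\epsilon$.

Without symmetry, the partition is needed. For small $\epsilon$ and $k\ge\lambda$, take the class in (b) with $\Delta=\frac12$ and $\log M\asymp\lambda^2$, and add one shift of squared norm $1/\lambda$. Screening alone and pooling alone each give order $k\lambda^2$ in (2). Screening the weak shift and pooling the others gives order $k\lambda$.

The last result shows that pooling depends on the abnormal distribution being common.

**Theorem 2.** *Assume (1) and $k\ge3$, but let each abnormal sequence have its own parameter in $\Theta$. The parameters are assigned before the search by an unknown rule, which may be randomized and may depend on the labels. If the error must be at most $2^{-k}$ under every such rule, then*

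$$
\tau_{\rm lin}(k)\asymp\tau_{\rm rec}(k)\asymp\frac k{\epsilon_0}+\frac k\epsilon\,n_\Theta(\tfrac14,\tfrac14).
$$

*Proof.* For the upper bound, use Section 3 with $\Theta_2=\emptyset$ and with $\ell_i$ omitted. The argument needs only (4) for each block, conditionally on the past, and this still holds.

For the lower bound, the term $k/\epsilon_0$ is obtained as before, and (15) covers bounded $k$. For large $k$, fix a prior $\mu$. In the proof of Lemma 3, give each abnormal source an independent parameter drawn from $\mu$. The simulation then induces an admissible assignment rule. Hence (8) holds for the single block law $P_\mu=\sum_\theta\mu_\theta F_\theta^m$, with $m$ and $\mathsf D$ not depending on $\mu$.

Apply Lemma 4 to this one law. If $P_\mu\bar\phi>2\eta$, then $P_\mu$ and $P$ are at total variation distance at least $\eta$. Otherwise, some test distinguishes $P_\mu^n$ from $P^n$, where $n\le C_0k$, with both errors at most $e^{-ck}$. The Hellinger affinity $\mathcal A$ of $P_\mu$ and $P$ then satisfies $\mathcal A^n\le2e^{-ck/2}$. So their total variation distance, which is at least $1-\mathcal A$, is again bounded below by a universal constant.

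This holds for every $\mu$. By Lemma 1(c), one test on a single block has power exceeding its level by a universal constant throughout $\Theta$. Lemma 1(b) gives $k\,n_\Theta(\frac14,\frac14)\le Ckm\le C\epsilon\tau$. ∎

## 6. CONCLUSION

We have studied the search for one abnormal sequence under a hard deadline. The normal distribution is known, the labels are stationary Markov and satisfy (1), and the abnormal sequences share an unknown distribution dominated by the normal one. In this setting, the minimax deadline is determined up to universal constants by the kernel and by two single-sequence testing problems. Screening and pooling together attain the optimal order, without revisiting any sequence.

The constants have not been optimized, and those in the converse are large. Rule (5) is explicit once the prior, the partition and the screening test are given, while the worst-case strategy is obtained from the minimax theorem. Computing the pooling statistic requires a sum over the support of the prior, which can be exponentially large in $d$. Whether the rates in Corollary 1(a) can be attained in polynomial time is not settled here.
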